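# Multi-Group Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-group learner outputs one predictor that competes, on each of many overlapping groups, with the best hypothesis for that group. We determine the sample complexity of this task under approximate differential privacy, up to logarithmic factors. Suppose the group class and the hypothesis class have total VC dimension $d$, and each can be privately learned to constant error from $m$ examples. We give a private algorithm whose excess error on every group is $\tilde O(\sqrt{d/n_g}+m/(\varepsilon n_g))$, where $n_g$ is the expected number of examples in the group. The classes may be infinite, and neither the number of groups nor their overlap enters the bound. The main tool is a greedy covering procedure with Gumbel noise whose privacy loss does not grow with its number of steps. We also prove a matching lower bound.

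## 1 Introduction

Suppose a hospital network wants to publish a single diagnostic model. Its patients fall into many overlapping subpopulations, such as those defined by ranges of age or of a laboratory measurement. The model should do about as well on each of them as a model trained for that subpopulation alone.

**Definition 1 (Multi-group learning).** Let $X$ be a countable domain, let $\mathcal G,\mathcal H\subseteq\{0,1\}^X$ be classes of *groups* and *hypotheses*, and let $P$ be a distribution on $X\times\{0,1\}$. Write $P(g)=P[g(x)=1]$, $\mathrm{err}(f)=P[f(x)\ne y]$ and $\mathrm{err}(f\mid g)=P[f(x)\neq y\mid g(x)=1]$. The *excess error* of $f$ on $g$ is
$$\mathrm{exc}(f\mid g)=\mathrm{err}(f\mid g)-\inf_{h\in\mathcal H}\mathrm{err}(h\mid g).$$

The training records are sensitive, so the model must also be private.

**Definition 2 (Differential privacy [DMNS06]).** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all events $E$ and all samples $D,D'$ that differ in one entry.

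Private training hurts small groups more than large ones [BPS19]. Part of this loss is unavoidable, since a small group supplies few records. There is also a second possible loss: a record lies in many groups, and they all draw on its privacy budget. To separate the two, we measure the difficulty of ordinary private learning as follows.

**Definition 3 (Base learner).** Fix $\delta\in(0,1/20]$. A *base learner of size $m\ge1$* for a class is a $(1,\delta)$-DP algorithm on $m$ examples whose expected error is at most $1/4$ on every distribution realizable by the class. It may be improper.

**Problem statement:** Let $d=\max\{1,\mathrm{VC}(\mathcal G)+\mathrm{VC}(\mathcal H)\}$, and suppose both classes have base learners of size $m$. Among $n$ examples, about $n_g=nP(g)$ belong to group $g$. A learner that spends its whole privacy budget on $g$ can reach excess error $\tilde O(\sqrt{d/n_g}+m/(\varepsilon n_g))$. Can one private predictor achieve this for all groups at once?

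We show that it can.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $n\ge2$, and let $\mathcal G$ and $\mathcal H$ have base learners of size $m$. There is an $(\varepsilon,\varepsilon\delta)$-DP algorithm that, given $n$ examples from any $P$, outputs a function $f:X\to\{0,1\}$ such that with probability at least $9/10$, every $g\in\mathcal G$ with $P(g)>0$ satisfies*
$$\mathrm{exc}(f\mid g)\le O\!\left(\log^3 n\,\sqrt{\frac d{n_g}}+\log^7n\,\log^2\frac1\delta\cdot\frac{m}{\varepsilon n_g}\right).$$

In particular, excess error $\alpha$ on all groups of mass at least $\mu$ is achieved with
$$n=\tilde O\left(\frac d{\mu\alpha^2}+\frac m{\mu\alpha\varepsilon}\right),$$
and the algorithm need not know $\alpha$ or $\mu$. The first term is the classical agnostic rate, which is needed in the worst case even for one group without privacy. The second term is needed too, whether the difficulty lies in the hypotheses or in the groups.

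**Theorem 5.** *Let $\mathcal C$ be any class on $X$ whose smallest base learner has size $m\geq 2$. Add three points to the domain, and set $c(x_0)=c(x_2)=0$ and $c(x_1)=1$ for all $c\in\mathcal C$. Consider either of the following instances:*

*(a) $\mathcal H=\mathcal C$, and the only group is $X\cup\{x_0,x_1\}$.*

*(b) $\mathcal H$ consists of the two constants, and the groups are $c^{-1}(b)\setminus\{x_2\}$ for $c\in\mathcal C$ and $b\in\{0,1\}$.*

*For $\varepsilon\le1$, $\alpha\le1/150$ and $\mu\le1/3$, an $(\varepsilon,\varepsilon\delta)$-DP algorithm that with probability $9/10$ has excess error at most $\alpha$ on all groups of mass at least $\mu$ needs $\Omega(m/(\mu\alpha\varepsilon))$ examples.*

Our starting point is the analysis of private streaming submodular maximization by Chaturvedi, Nguyen and Nguyen [CNN22]. When greedy choices are made with Gumbel noise, the likelihood ratio of a whole run has a closed form. Because an individual's total contribution to the chosen items is bounded, a high moment of this ratio is bounded independently of the number of choices.

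We extend that argument to choices among the subsets that an infinite class cuts out of the private sample. Here a new record changes the set of candidates as well as their scores. The result is a private learner for unions (Section 3), and from it a private way to select a long decision list (Section 4). Repeating the selection $O(\log n)$ times with a growing penalty proves Theorem 4 (Section 5). Section 6 proves Theorem 5.

### 1.1 Related work

Rothblum and Yona [RY21] formalized agnostic multi-group learning. Tosh and Hsu [TH22] obtained the rate $n_g^{-1/2}$ for finite classes with a randomized predictor. They also obtained $n_g^{-1/3}$ by repeatedly prepending rules to a decision list, an update used in [GKR22] as well. Okoroafor [Oko26] attains the optimal rate for VC classes with an ERM oracle, though without adapting to the size of each group. None of these algorithms is private.

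Zhang, Hsu and Balakrishnan [ZHB26] use the sparse vector technique to improve the exponent for prepending to $2/5$. Theirs is the closest private algorithm. It scans a finite set of candidate rules, and its privacy loss grows with the square root of the number of updates. We know of no published bound of the form in Theorem 4, even for finite classes.

Alon, Beimel, Moran and Stemmer [ABMS20] show that combinations of $k$ privately learnable classes are privately learnable with overhead polynomial in $k$. Karni and Tsfadia [KT26] treat components that have proper learners. Such theorems control overall error. A multi-group predictor may need $1/\mu$ rules and accuracy $\alpha\mu$, so even a bound linear in $k$, applied directly, would cost $1/\mu^2$.

The privacy argument of [CNN22] descends from Gupta et al. [GLMRT10], whose greedy method was used for learning over finite classes in [KMMS19]. We also borrow the following devices:

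- Relabeling a sample with the exponential mechanism is from [BNS15, ABMS20].
- Scoring the labelings of a subsample on the full sample is from [LWY25].
- Turning one-sided privacy into differential privacy by subsampling is from [GKKMS24].
- Discarding used records to avoid composition is from [SS21, CLNSS23].
- Our penalty is a linearized form of the square-root penalties for decision trees in [SN06].

## 2 Preliminaries

Throughout, $O(\cdot)$ hides absolute constants, and
$$\Lambda=\lceil\log_2 2n\rceil,\qquad N=\lfloor n/\Lambda\rfloor,\qquad q=\max\{4,\lceil\ln(1/\delta)\rceil\}.$$
Theorem 4 is trivial for bounded $n$, so we assume $N\ge2$. Repeated examples count as distinct records.

A *trace* of a class on a sample is the set of records on which some member of the class equals 1. By Sauer's lemma, the pairs $(g,h)$ have at most $(N+1)^d$ behaviours on $N$ records. A base learner needs at least half as many examples as the VC dimension, as one sees from random labels on a shattered set. Hence $d\le4m$.

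**Lemma 6 (Exponential mechanism [MT07]).** *Add independent Gumbel noise of scale $\gamma$ to the scores of $R$ candidates and take the largest. This selects a candidate with probability proportional to $e^{\mathrm{score}/\gamma}$. The expected score selected is at least the maximum score minus $\gamma\ln R$. Changing all scores by at most $\Delta$ changes each probability by a factor of at most $e^{2\Delta/\gamma}$.*

**Lemma 7 (Relative deviations; [BBL05, Theorem 5.1] with the AM–GM inequality).** *Let a family of events cut at most $\Pi$ subsets out of any $2N$ points, and let $\hat P$ be the empirical measure of $N$ independent examples. With probability at least $1-\beta$, all events $A$ in the family and all $\xi\in(0,1]$ satisfy*
$$|\hat P(A)-P(A)|\le\xi P(A)+O\!\left(\frac{\ln(2\Pi/\beta)}{\xi N}\right).$$

Most of our privacy analysis is one-sided.

**Definition 8.** An algorithm $M$ on finite samples is *$(C,\delta')$-insertion private* if $\Pr[M(S+z)\in E]\le C\Pr[M(S)\in E]+\delta'$ for every sample $S$, additional record $z$ and event $E$.

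Integrating over level sets extends any such inequality from events to $[0,1]$-valued functions.

## 3 Private covering with Gumbel noise

Let $\mathcal F$ be either $\mathcal G$ or $\mathcal H$. Given public *masks* $u_1,\dots,u_k:X\to\{0,1\}$, put $\mathcal C_i=\{u_i c:c\in\mathcal F\}$. Algorithm 1 learns a union of one concept from each $\mathcal C_i$. Its first phase splits the sample into pieces that are never published. Its second phase learns each piece while using up only a few records.

For a set $T$ of labeled records, let $\mathrm{pos}(T)$ and $\mathrm{neg}(T)$ count its positive and negative records. Set $\gamma=2q$, $B=\gamma d\Lambda$ and
$$\mathrm{score}(T)=B\ln(B+\mathrm{pos}(T))-\mathrm{neg}(T).$$
Adding a record to $T$ changes its score by at most 1.

> **Algorithm 1: Cover.** The input is a labeled sample $S$. There are $4\Lambda k$ steps $t$, and the index $i=i(t)$ cycles through $1,\dots,k$.
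>
> **Phase 1.** At step $t$, consider the traces of $\mathcal C_i$ on the untagged records. Add Gumbel noise of scale $\gamma$ to their scores, and give tag $t$ to the records of the winning trace. Records left at the end get tag $\infty$.
>
> **Phase 2.** For each step $t$, take the records with tag at least $t$ that have not been retired. Label them 1 if their tag is $t$ and 0 otherwise, and give each the weight $w_z=1/N$. Make the following *call* $8\Lambda$ times.
>
> 1. Each of these records that is still unretired submits $\mathrm{Poisson}(w_z)$ copies of itself. A record that submits a copy is retired permanently.
> 2. Discard copies with $u_i(x)=0$. If fewer than $m$ remain, pad to $m$ with a fixed dummy example. Pass $m$ of them, drawn without replacement in random order, to the base learner. Multiply its output by $u_i$.
> 3. Multiply $w_z$ by 2 if this hypothesis errs on $z$, and by $0.6$ otherwise. Retire every record with $w_z>1$.
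>
> **Output** the OR, over all steps, of the majority vote of that step's hypotheses.

**Proposition 9.** *Algorithm 1 has the following properties.*

1. *It is $(111q,30\delta)$-insertion private.*
2. *If $|S|\le N$ and $S$ is labeled by $c_1\vee\dots\vee c_k$ with $c_i\in\mathcal C_i$, the expected number of errors on $S$ is $O(kmq\Lambda^3)$.*
3. *Given the masks and the coins of the base learner, the output is determined by the $32km\Lambda^2$ examples passed to that learner.*

Privacy rests on the next lemma, in which the number of steps does not appear. Its proof closes this section.

**Lemma 10.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of the tags of the records in $S$ when Phase 1 runs on $S$ and on $S+z$, respectively. Then $\mathbb P'(E)\le e^2q\,\mathbb P(E)+\delta$ for every event $E$.*

**Lemma 11.** *As a function of the tagged sample, Phase 2 is $(15,15\delta)$-insertion private. If $|S|\le N$ and the tags come from Phase 1, each call retires at most $56m$ records in expectation. A record that is never retired is classified correctly by the majority vote of every step in which it takes part.*

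*Proof.* **Privacy.** Submitting one more copy changes at most one input of the base learner, under a suitable coupling: the copy either replaces a dummy or, if drawn, is exchanged for a random undrawn copy. So $j$ additional copies raise the probability of an event from $\pi$ to at most $e^j(\pi+\delta)$.

Compare the run with $z$ to a run in which $z$ tosses the same coins but its copies are ignored. The latter is a run without $z$. The two coincide until the first call at which $z$ submits $J\ge1$ copies. After that call $z$ is retired, and both runs apply the same post-processing. Given the history, $J$ is a Poisson variable of parameter $w\le1$ conditioned to be positive, so
$$\mathbb E e^J=\frac{e^{ew}-1}{e^w-1}\le e^e-1<15.$$
Averaging over the history proves the privacy claim.

**Retirements.** Let $\omega$ be the total weight before a call, and $\omega'\le\omega$ the weight inside the mask. Records outside the mask have label 0 and are classified correctly. Given their number, the copies inside the mask are independent draws from the normalized weights, with realizable labels. The expected misclassified weight is therefore at most
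$$\omega'/4+\omega'\Pr[\mathrm{Poisson}(\omega')<m]\le\omega/4+m.$$
Here we used $\omega'\Pr[\mathrm{Poisson}(\omega')=j]=(j+1)\Pr[\mathrm{Poisson}(\omega')=j+1]$.

The expected updated weight is thus at most $0.6\omega+1.4(\omega/4+m)=0.95\omega+1.4m$. Each step starts with $\omega\le1$, so by induction the expected weight never exceeds $28m$. Each of the two retirement rules then retires at most $28m$ records per call in expectation.

**Correctness.** If a majority vote errs on an unretired record, at least $4\Lambda$ of its hypotheses do. The record's weight is then at least $1.2^{4\Lambda}/N>1$, a contradiction. ∎

*Proof of Proposition 9.* Apply Lemma 11 to remove $z$ from Phase 2, and then apply Lemma 10 to the remaining tags. This gives parameters $(15e^2q,30\delta)$ and proves (1). Part (3) holds because there are $32k\Lambda^2$ calls.

For (2), condition on the history before a step, and let $p_i$ be the number of untagged records covered by $c_i$. All of them are positive. There are at most $(N+1)^d$ traces, so by Lemma 6 the chosen trace $T$ satisfies
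$$\mathbb E\,\mathrm{score}(T)\ge B\ln(B+p_i)-B.$$
Using $\mathrm{pos}(T)\le N$ for the first bound below and Jensen's inequality for the second, we get
$$\mathbb E\,\mathrm{neg}(T)\le2B\Lambda,\qquad \mathbb E\,\mathrm{pos}(T)\ge p_i/e-B.$$

Let $U$ and $U'$ count the untagged positives before and after one cycle of $k$ steps. Each record counted by $U'$ was counted by some $p_i$, so $\mathbb E[U-U']\ge\mathbb EU'/e-kB$. Equivalently, $\mathbb EU'\le(\mathbb EU+kB)/(1+1/e)$. After $4\Lambda$ cycles, at most $1+ekB$ positives remain untagged in expectation.

By Lemma 11, a record that is never retired is classified 1 exactly when its tag is finite. So every error is an untagged positive, a tagged negative or a retired record. Their expected number is at most
$$(1+ekB)+4\Lambda k\cdot2B\Lambda+32k\Lambda^2\cdot56m=O(kmq\Lambda^3).\qquad∎$$

*Proof of Lemma 10.* Fix a history on $S$, with untagged set $A$. Every trace $T$ on $A$ extends to at least one of the traces $T$ and $T+z$ on $A+z$, and all traces on $A+z$ arise in this way. Define
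$$v_0(T)=\mathbf 1[T\text{ is a trace on }A+z],$$
$$v_1(T)=\mathbf 1[T+z\text{ is a trace on }A+z]\;e^{(\mathrm{score}(T+z)-\mathrm{score}(T))/\gamma}.$$

Let $\pi(T)$ be the probability of choosing $T$ in the run on $S$, and let $Y=\mathbb E_\pi[v_0+v_1]$. By Lemma 6, while $z$ is untagged, the run on $S+z$ chooses $T$ with probability $\pi(T)v_0(T)/Y$ and $T+z$ with probability $\pi(T)v_1(T)/Y$. Once $z$ is tagged, that run uses $\pi$ itself.

Hence the likelihood ratio of the first $t$ choices, restricted to $S$, equals $F_t+U_t$, where $F_0=0$, $U_0=1$ and
$$U_t=U_{t-1}\frac{v_0}{Y},\qquad F_t=F_{t-1}+U_{t-1}\frac{v_1}Y.$$
The term $U_t$ accounts for runs in which $z$ is still untagged, and $F_t$ for all other runs.

We claim that $(F_t+qU_t)^q$ is a supermartingale under $\mathbb P$. We have
$$F_t+qU_t=F_{t-1}+qU_{t-1}\cdot\frac{v_0+v_1/q}{Y}.$$
By Minkowski's inequality, it suffices to show that $\mathbb E_\pi(v_0+v_1/q)^q\le Y^q$. Since $Y^q\ge1+q(Y-1)$, this follows from the pointwise bound
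$$(v_0+v_1/q)^q\le1+q(v_0+v_1-1).$$
To check it, note that $v_1\le e^{1/\gamma}<1.2$.

- If $v_0=1$, the left side is at most $e^{v_1}\le1+2v_1\le1+qv_1$.
- If $v_0=0$, then $T+z$ is a trace and $v_1\ge1-1/(2q)$. The right side is at least $1/2$, and the left side is at most $0.3^4$.

This proves the claim. The final likelihood ratio $R$ therefore satisfies $\mathbb E_{\mathbb P}R^q\le q^q$, and
$$\mathbb P'[R>e^2q]=\mathbb E_{\mathbb P}\big[R\,\mathbf 1[R>e^2q]\big]\le\frac{q^q}{(e^2q)^{q-1}}=qe^{2-2q}\le e^{-q}\le\delta.$$
Splitting $E$ according to whether $R>e^2q$ completes the proof. ∎

## 4 Private selection of a decision list

A *rule* is a triple $(g,h,\eta)$ with $g\in\mathcal G$, $h\in\mathcal H$ and a *rate* $\eta\in\{1,\frac12,\dots,2^{-\Lambda}\}$. Let $L=(g_t,h_t,\eta_t)_{t\le K}$ be a list of rules and let $f$ be a predictor. If $t$ is the first index with $g_t(x)=1$, define $(L\circ f)(x)=h_t(x)$ and $\eta_L(x)=\eta_t$. If there is no such index, define $(L\circ f)(x)=f(x)$ and $\eta_L(x)=0$.

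Rates do not affect predictions. They serve to charge each rule according to the mass it handles. For a sufficiently large absolute constant $C_0$, put
$$\kappa=\frac{C_0d\Lambda^3}N,\qquad a=\frac{C_0mq^2\Lambda^5}{\varepsilon N},\qquad \mathrm{pen}(L)=\mathbb E_P\,\eta_L+\sum_{t\le K}\Big(\frac\kappa{\eta_t}+a\Big).$$
The penalty is subadditive under concatenation: $\mathrm{pen}(L'L)\le\mathrm{pen}(L')+\mathrm{pen}(L)$.

For a fixed $f$ and $\lambda\in[1,19\Lambda-1]$, we aim to minimize
$$J(L)=\mathrm{err}(L\circ f)-\mathrm{err}(f)+\lambda\,\mathrm{pen}(L).$$
Let $\hat J$ be the same expression with $P$ replaced by the empirical measure $\hat P$ of a block $D$ of $N$ records.

Algorithm 2 locates the first applicable rule by binary search. Each bit of that search is a union, which Algorithm 1 can learn. Set $\varepsilon_0=\varepsilon/(6\Lambda)$, $\Delta=21\Lambda$ and $p=\varepsilon_0/(444q)$. To *select by cost* means to draw with probability proportional to $\exp(-\varepsilon_0\,\mathrm{cost}/\Delta)$.

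> **Algorithm 2: Improve$(D,f,\lambda)$.**
>
> Select $K\in\{0,\dots,N\}$ by the cost $\min_{|L|=K}N\hat J(L)$. If $K=0$, return $f$. Below, $L$ ranges over lists of length $K$.
>
> Put $\rho=\lceil\log_2(K+1)\rceil$, $Q_0=N\hat J$, and $I(x)=\{1,\dots,2^\rho\}$ for all $x$. For each *stage* $j=1,\dots,\rho+1$:
>
> 1. If $j\le\rho$, put $u_t(x)=\mathbf 1[t\text{ is in the left half of }I(x)]$ and $b^j_L=\bigvee_{t\le K}u_tg_t$. If $j=\rho+1$, put $u_t(x)=\mathbf 1[I(x)=\{t\}]$ and $b^j_L=\bigvee_{t\le K}u_th_t$.
> 2. Form $S$ by keeping each record of $D$ independently with probability $p$.
> 3. Among the labelings $\sigma=b^j_L|_S$, select one by the cost $\min\{Q_{j-1}(L):b^j_L|_S=\sigma\}$.
> 4. Run Algorithm 1 on $S$ labeled by $\sigma$, with masks $u_t$ and class $\mathcal G$ (class $\mathcal H$ in the last stage). Call its output $b^j$.
> 5. Put $Q_j(L)=Q_{j-1}(L)+\#\{(x,y)\in D:b^j(x)\ne b^j_L(x)\}$.
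> 6. If $j\le\rho$, replace $I(x)$ by its left half when $b^j(x)=1$, and by its right half otherwise.
>
> Return $f'$, where $f'(x)=b^{\rho+1}(x)$ if $I(x)\subseteq\{1,\dots,K\}$, and $f'(x)=f(x)$ otherwise.

All minima exist, because the costs take finitely many values for each $K$.

**Proposition 12.** *Algorithm 2 is $(\varepsilon,\varepsilon\delta)$-DP. For every $D$, each run determines a list $L^*$ of length $K$ and a number $W\ge0$ such that*
$$\hat J(L^*)\le\min_L\hat J(L)+W,\qquad \hat P[f'\ne L^*\circ f]\le W,\qquad \mathbb EW\le a(\mathbb EK+1),$$
*where the minimum is over lists of all lengths.*

*Proof.* **Privacy.** Given the earlier outputs, replacing one record changes each $Q_j(L)$ by at most $\lambda+\Lambda+3\le\Delta$. In particular, the choice of $K$ is $2\varepsilon_0$-DP.

Fix a stage, and let $M(S;D)$ be its output when the subsample is $S$ and costs are computed on $D$. Add a record $z$ to $S$ while keeping $D$ fixed. Each labeling of $S$ then has one or two extensions, and the cheapest has the original cost. Its total weight is multiplied by a factor in $[1,2]$, so its probability at most doubles. By Proposition 9, $M(\cdot\,;D)$ is $(222q,30\delta)$-insertion private.

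Now let $D,D'$ be neighbors, and let $S_0$ be the subsample of their common records. For an event $E$, put $\pi=\Pr[M(S_0;D)\in E]$. Conditioning on whether the differing record is kept gives
$$\Pr_D[E]\le(1-p+222qp)\pi+30p\delta,\qquad \Pr_{D'}[E]\ge(1-p)e^{-2\varepsilon_0}\pi.$$
So the stage is $(3\varepsilon_0,30p\delta)$-DP. There are at most $\Lambda+2\le2\Lambda$ mechanisms in all, and basic composition gives $(\varepsilon,\varepsilon\delta)$-DP.

**Utility.** Condition on $K\ge1$ and on the stages before $j$. Let $L_j$ attain the cost of the selected labeling. There are at most $(N+1)^{dK}$ labelings, so Lemma 6 gives
$$\mathbb E\,Q_{j-1}(L_j)\le\min Q_{j-1}+O(Kd\Lambda^3/\varepsilon).$$

Let $Z\subseteq D$ be the set on which $b^j$ and $b^j_{L_j}$ disagree. By Proposition 9(2), $\mathbb E|Z\cap S|=O(Kmq\Lambda^3)$.

To bound $|Z|$ itself, draw the base learner's coins in advance. Each of its inputs is a labeled point of $D$ or the dummy. By Proposition 9(3), $Z$ lies in a family $\mathcal Z$ that does not depend on $S$ and satisfies
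$$|\mathcal Z|\le(2N+1)^{32Km\Lambda^2}(N+1)^{dK}.$$
Every fixed $Z'\subseteq D$ has $\mathbb E\exp(p|Z'|/2-|Z'\cap S|)\le1$, because $1-1/e>1/2$. Summing over $\mathcal Z$ and applying Jensen's inequality gives $\mathbb E[p|Z|/2-|Z\cap S|]\le O(Km\Lambda^3)$. Hence $\mathbb E|Z|=O(Kmq^2\Lambda^4/\varepsilon)$, and
$$\mathbb E\min Q_j\le\min Q_{j-1}+O(Kmq^2\Lambda^4/\varepsilon).\tag{1}$$

Let $Q$ be the final cost function, with $Q=N\hat J$ if $K=0$. Let $L^*$ minimize it over lists of length $K$, and put $W=Q(L^*)/N-\min_L\hat J(L)$.

Lists longer than $N$ have $\hat J>0=\hat J(\emptyset)$, so the selection of $K$ loses only $O(\Lambda^3/\varepsilon)$ in expected cost. Summing (1) over at most $\Lambda+1$ stages now gives $\mathbb EW\le a(\mathbb EK+1)$. The bound on $\hat J(L^*)$ holds because $Q\ge N\hat J$.

Finally, suppose $b^j(x)=b^j_{L^*}(x)$ at every stage. By induction, $I(x)$ always contains the index of the first rule of $L^*$ that covers $x$, or $2^\rho$ if there is none. Hence $f'(x)=(L^*\circ f)(x)$. The number of records where these two predictors differ is therefore at most $Q(L^*)-N\hat J(L^*)\le NW$. ∎

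## 5 Private learning for all groups

The full algorithm splits the sample into $\Lambda$ disjoint blocks $D_r$ of size $N$. Starting from $f_0\equiv0$, it computes
$$f_r=\mathrm{Improve}(D_r,f_{r-1},19r-1)$$
and outputs $f_\Lambda$.

One round is not enough, because its errors grow with the length of the list and may all fall in one small group. The next round can repair them with a cheaper list. To track this progress, define
$$\Phi_\lambda(f)=\sup_L\big[\mathrm{err}(f)-\mathrm{err}(L\circ f)-\lambda\,\mathrm{pen}(L)\big]\in[0,1].$$
We first show that the penalty covers all sampling error.

**Lemma 13.** *Fix $f$ and $\lambda$, and run Algorithm 2 on $D\sim P^N$. With probability at least $1-1/N$:*

*(a) $|\hat J(L)-J(L)|\le\mathrm{pen}(L)$ for every list $L$;*

*(b) $P[f'\ne L^*\circ f]\le4W+aK$.*

*Proof.* **(a)** Let $\mathcal A_k$ consist of the events $\{(L\circ f)(x)\ne y,\ (L'\circ f)(x)=y\}$ and $\{\eta_L(x)=\eta\}$, for lists $L,L'$ of length at most $k$. These cut $\exp(O(kd\Lambda))$ subsets out of $2N$ points. Apply Lemma 7 with $\beta=1/(4Nk^2)$ for each $k\ge1$. With probability at least $1-1/(2N)$, for an absolute constant $c$,
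$$|\hat P(A)-P(A)|\le\xi P(A)+\frac{ckd\Lambda}{\xi N}\quad\text{for all }k,\ A\in\mathcal A_k,\ \xi\in(0,1].\tag{2}$$

Fix $L$ and write $\pi=\mathrm{pen}(L)$. Let $L_\eta$ be the sublist of rules with rate at most $\eta$. Each such rule costs at least $\kappa/\eta$, so $|L_\eta|\le\eta\pi/\kappa$. The predictors $L_\eta\circ f$ and $L_{\eta/2}\circ f$ can differ only where $\eta_L(x)\ge\eta$, and this set has mass at most $\pi/\eta$.

The difference of their errors is the difference of the probabilities of two events in $\mathcal A_{|L_\eta|}$. By (2) with $\xi=\eta/(16\Lambda)$, its sampling error is at most
$$2\left(\frac\pi{16\Lambda}+\frac{16cd\Lambda^2\pi}{\kappa N}\right)\le\frac\pi{4\Lambda}.$$
These differences telescope over the $\Lambda+1$ rates. So the sampling error of $\mathrm{err}(L\circ f)-\mathrm{err}(f)$ is at most $\pi/2$.

For the term $\lambda\,\mathbb E\eta_L$, apply (2) to the events $\{\eta_L=\eta\}$ with $\xi=1/(4\lambda)$. Since $|L|\le\pi/\kappa$ and the possible rates sum to at most 2, its sampling error is at most
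$$\frac\pi4+\frac{8c\lambda^2d\Lambda\pi}{\kappa N}\le\frac\pi2.$$

**(b)** Fix the coins of all possible calls to the base learners. For each $K\ge1$, the predictor $f'$ is determined by at most $s=64Km\Lambda^3$ entries, each a labeled index into $D$ or the dummy. If $s>N/2$, then $aK\ge1$ and there is nothing to prove.

Otherwise, fix one of the at most $(2N+1)^s$ descriptions. At least $N/2$ records are not indexed by it, and they are independent of the predictor it describes. Apply Lemma 7 to these records, with $\xi=1/2$ and the events $\{f'\ne L\circ f\}$ for $|L|=K$. A union bound over descriptions and over $K$ shows that, with probability at least $1-1/(2N)$,
$$P[f'\ne L^*\circ f]\le4\hat P[f'\ne L^*\circ f]+O(Km\Lambda^4/N)\le4W+aK.$$
The case $K=0$ is trivial. ∎

**Lemma 14.** *For $\lambda\in[18,19\Lambda-1]$, the output of Algorithm 2 on $D\sim P^N$ satisfies*
$$\mathbb E\,\Phi_{\lambda+1}(f')\le\tfrac12\Phi_{\lambda-18}(f)+12a.$$

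*Proof.* Write $\Phi=\Phi_{\lambda-18}(f)$ and $\pi=\mathrm{pen}(L^*)$. Let $\mathcal E$ be the event of Lemma 13, and suppose that it holds.

Comparing $L^*$ with the empty list gives $J(L^*)\le W+\pi$. The definition of $\Phi$ gives $J(L^*)\ge18\pi-\Phi$. Thus
$$17\pi\le\Phi+W.\tag{3}$$

Next compare $L^*$ with $L'L^*$, for an arbitrary list $L'$. Proposition 12, Lemma 13(a) and subadditivity give
$$J(L^*)\le J(L'L^*)+W+2\pi+\mathrm{pen}(L').$$
Expanding $J$ and using subadditivity again,
$$\mathrm{err}(L^*\circ f)-\mathrm{err}\big(L'\circ(L^*\circ f)\big)-(\lambda+1)\,\mathrm{pen}(L')\le2\pi+W.$$
Replacing $L^*\circ f$ by $f'$ changes the left side by at most $P[f'\ne L^*\circ f]\le4W+\pi$. Hence
$$\Phi_{\lambda+1}(f')\le3\pi+5W.\tag{4}$$

Let $u=\mathbb E[\pi\mathbf 1_{\mathcal E}]$. Since $aK\le\pi$, $K\le N$ and $\Pr[\mathcal E^c]\le1/N$, Proposition 12 gives $\mathbb EW\le u+2a$. Taking expectations in (3) yields $16u\le\Phi+2a$. Finally, (4) gives
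$$\mathbb E\,\Phi_{\lambda+1}(f')\le3u+5(u+2a)+1/N\le\Phi/2+12a.\qquad∎$$

*Proof of Theorem 4.* Each record belongs to at most one block, and later rounds only post-process the output computed from that block. Privacy therefore follows from Proposition 12.

Block $D_r$ is independent of $f_{r-1}$, so Lemma 14 gives
$$\mathbb E\,\Phi_{19r}(f_r)\le\tfrac12\mathbb E\,\Phi_{19(r-1)}(f_{r-1})+12a.$$
Hence $\mathbb E\,\Phi_{19\Lambda}(f_\Lambda)\le2^{-\Lambda}+24a\le25a$. By Markov's inequality, $\Phi_{19\Lambda}(f_\Lambda)\le250a$ with probability at least $9/10$.

On this event, considering lists with a single rule shows that every group $g$ and every rate $\eta$ satisfy
$$\mathrm{exc}(f_\Lambda\mid g)\le19\Lambda\left(\eta+\frac\kappa{\eta P(g)}\right)+\frac{(19\Lambda+250)a}{P(g)}.$$
If $P(g)<\kappa$, the theorem's bound is vacuous. Otherwise some rate lies within a factor of 2 of $\sqrt{\kappa/P(g)}$. Choosing that rate and substituting $\kappa$, $a$ and $N\ge n/(2\Lambda)$ gives the stated bound. ∎

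## 6 Lower bound

We turn a multi-group learner with too few examples into a base learner of size $m-1$. The reduction uses the following fact.

**Lemma 15 ([BNSV15], in the form stated in [LWY25]).** *Let $M$ be $(\varepsilon,\delta')$-DP on $n$ records, with $\varepsilon\le1$. Let $n'\ge2$ satisfy $\varepsilon'=6\varepsilon n/n'\le1$. Running $M$ on $n$ rows drawn with replacement from a table of $n'$ rows is $(\varepsilon',4e^{\varepsilon'}n\delta'/n')$-DP.*

*Proof of Theorem 5.* Put $s=m-1$, $r=\lfloor s/(150\alpha)\rfloor\ge s$ and $n'=\lfloor r/\mu\rfloor\ge3r$. Suppose that a learner exists with $n\le n'/(12\varepsilon)$.

Given $s$ examples labeled by some $c\in\mathcal C$, form a table of $n'$ rows. It contains these examples, $r$ copies each of $(x_0,0)$ and $(x_1,1)$, and copies of $(x_2,0)$ in the remaining rows. Run the learner on $n$ rows drawn with replacement. By Lemma 15, this procedure is $(1/2,\delta)$-DP.

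The $2r+s$ rows other than those at $x_2$ form one group in case (a), and are partitioned by two groups in case (b). Each of these groups has mass at least $\mu$ and admits a hypothesis with no error. So with probability at least $9/10$, the output errs on at most $3r\alpha\le s/50$ of the original examples. Its expected training error on them is at most $0.12$.

Exchanging a training example with a fresh one and applying privacy bounds the expected population error by $0.12e^{1/2}+\delta\le1/4$. This is a base learner of size $m-1$, a contradiction. Hence $n>n'/(12\varepsilon)=\Omega(m/(\mu\alpha\varepsilon))$. ∎

**Remark 16.** Adding the three points raises the size of a base learner by at most a factor of 16. Take $16m$ examples and treat those in $X$ as in a call of Algorithm 1. If $X$ has mass $\nu\le1/4$, the error is at most $\nu$. Otherwise Chebyshev's inequality bounds the expected error by $\nu/4+(1-\nu)/12\le1/4$. Thus Theorem 5(a) matches the privacy term of Theorem 4, up to logarithms, for every such class $\mathcal C$.

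## 7 Examples and limitations

Any private PAC learner can be inserted into Theorem 4.

- **Finite classes.** The exponential mechanism gives $m=O(\log(2|\mathcal G||\mathcal H|))$.
- **Littlestone classes.** If both classes have Littlestone dimension at most $\ell$, then $m=O(\ell\log\ell)$ for fixed $\delta$ [MY26].
- **Halfspaces.** If groups and hypotheses are halfspaces over a finite grid $Y^r$, then $m=\tilde O(r^{5.5}\log^*|Y|)$, suppressing the dependence on $\delta$ [NTY25].

Our result concerns sample complexity only, and we report no experiments. Algorithm 2 optimizes over all decision lists, so it is not computationally efficient. We have not optimized the logarithmic factors or the confidence, and we do not know whether the same rate can be attained in polynomial time with an ERM oracle.
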